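# The Limit of Acceleration in Overparameterized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Terjék and González-Sánchez model overparameterized learning as the minimization of $f\circ F$, where the loss $f$ is smooth and Polyak-Łojasiewicz with condition number $\kappa_f$, and the tangent kernel of the model $F$ has condition number $\kappa_F$. In the lazy regime, their theorem gives relative accuracy $\varepsilon$ after $O(\kappa_f\kappa_F\log(1/\varepsilon))$ gradient steps. For convex losses, momentum lowers the exponent of $\kappa_F$ to $1/2$. We prove that in their framework the optimal exponent is $3/4$, among deterministic methods that use values and gradients of $f\circ F$. Specifically, $(i)$ for every $\delta>0$, linear models and losses with condition number depending only on $\delta$ force the exponent $3/4-\delta$, and $(ii)$ a conjugate subgradient method attains $3/4$. Once $\kappa_f$ exceeds a fixed power of $\log\kappa_F$, the complexity is $\kappa_f\kappa_F^{3/4}\log(1/\varepsilon)$ up to logarithms of the condition numbers.

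## 1 Introduction

A sufficiently wide network can stay close to its linearization throughout training (Jacot et al., 2018; Chizat et al., 2019). In this lazy regime, the speed of gradient descent is governed by the condition number $\kappa_F$ of the neural tangent kernel (NTK) (Oymak & Soltanolkotabi, 2019; Liu et al., 2022). Terjék & González-Sánchez (2022, Theorem 3.5) proved such a result for every loss that has a Lipschitz gradient (LG) and satisfies the Polyak-Łojasiewicz (PL) condition, convex or not. Their iteration count is proportional to $\kappa_f\kappa_F$.

Two known results suggest opposite answers to whether this can be improved. For a convex loss and a linear model, acceleration gives $\sqrt{\kappa_f\kappa_F}$ (Necoara et al., 2019). For general PL functions, no deterministic first order method beats gradient descent (Yue et al., 2023). Neither result settles the case of a well conditioned nonconvex loss and an ill conditioned kernel.

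In this work, we show that the answer lies strictly between the two. Acceleration is possible, but it stops at $\kappa_F^{3/4}$. The obstruction is present for exactly linear models, so making training lazier cannot remove it.

Subsection 1.1 lists our contributions and Section 2 fixes notation. Section 3 states the complexity bounds, and Section 4 builds the hard instance. We discuss earlier work in Section 5 and open questions in Section 6. Proofs omitted from the main text are in the appendices.

### 1.1 Contributions

- A lower bound with exponent $3/4-\delta$ in $\kappa_F$, for linear models and losses of condition number $O(\delta^{-5})$.
- A method attaining the exponent $3/4$, which also applies to nonlinear models.
- A polynomial separation between methods that see only $f\circ F$ and methods that access the loss and the Jacobian separately.
- A zero-chain of nearly linear height whose gradient norm is bounded above and below independently of its length.

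## 2 Preliminaries

Let $G,H$ be Hilbert spaces. We use the terminology of Terjék & González-Sánchez (2022), with all conditions understood globally. A differentiable $F:G\to H$ is $K$-BJ if $\|\partial F\|\le K$, is $L$-LJ if $\partial F$ is $L$-Lipschitz, and is $\lambda$-UC if the NTK $\partial F\,\partial F^*$ is everywhere at least $\lambda I$. A function $f:H\to\mathbb R$ with finite infimum $f_*$ is $L$-LG if $\nabla f$ is $L$-Lipschitz, and is $\lambda$-PL if $\frac12\|\nabla f\|^2\ge\lambda(f-f_*)$.

We use two standard consequences of the descent lemma. An $L$-LG function satisfies $\|\nabla f\|^2\le2L(f-f_*)$. A nonnegative LG function with $\frac12\|\nabla f\|^2\ge\lambda f$ has $f_*=0$, and so is $\lambda$-PL.

The letters $c,C$ denote positive absolute constants that may change between occurrences. The vector $v_-$ has entries $\max(-v_i,0)$. We write $\|\nabla^2f(x)\|$ for $\limsup_{y\to x}\|\nabla f(y)-\nabla f(x)\|/\|y-x\|$. This quantity obeys the usual product and chain rule estimates, and $f$ is $L$-LG if it is everywhere at most $L$.

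Two scalar functions recur. The step $S$ equals $3t^2-2t^3$ on $[0,1]$, $0$ to the left and $1$ to the right, and $\bar S(t)=1-S(t)=S(1-t)$. The one-sided Huber function is
$$\Psi(t)=\int_0^t\min(\max(s,0),1)\,ds.$$

## 3 Complexity of Nonconvex Composite Optimization

**Definition 3.1 (Query complexity).** Fix positive $K_F,\lambda_F,L_f,\lambda_f,\Delta$ with $\lambda_F\le K_F^2$ and $\lambda_f\le L_f$, and fix $L_F\ge0$. An *instance* is a function $g=f\circ F$ such that $F$ is $K_F$-BJ, $L_F$-LJ and $\lambda_F$-UC, $f$ is $L_f$-LG and $\lambda_f$-PL, and $g(0)-f_*\le\Delta$.

A *method* queries points $x\in G$ and receives $g(x)$ and $\nabla g(x)$. Each query is an arbitrary deterministic function of the previous answers and the constants. Let $\mathcal T(\varepsilon)$ be the least $T$ such that, for every $G$, some method queries a point with $g-f_*\le\varepsilon\Delta$ within $T$ queries on every instance.

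The relevant dimensionless parameters are
$$\kappa_F=\frac{K_F^2}{\lambda_F},\qquad\kappa_f=\frac{L_f}{\lambda_f},\qquad\beta=\frac{L_F\sqrt{\lambda_f\Delta}}{L_f\lambda_F}.$$
Lazy training corresponds to $\beta\to0$. Our main result is the following.

**Theorem 3.2 (Lower bound).** Let $0<\delta\le\frac14$ and $0<\varepsilon\le\frac1{100}$. If $\kappa_F\ge C$ and $\kappa_f\ge C\delta^{-5}$, then
$$\mathcal T(\varepsilon)\ge c\,\delta^5\,\kappa_f\,\kappa_F^{3/4-\delta}\log\frac1\varepsilon.$$
This holds even if $F$ is a linear map between finite dimensional spaces and the method knows both $f$ and the NTK.

**Theorem 3.3 (Upper bound).** For $0<\varepsilon\le\frac12$,
$$\mathcal T(\varepsilon)\le C\kappa_f\log(2\kappa_f\kappa_F)\left(\kappa_F^{3/4}\log\frac1\varepsilon+\sqrt{\kappa_F\beta}+\beta\right).$$

Taking $\delta=\frac18$ shows that losses with condition number bounded by an absolute constant already rule out the rate $\sqrt{\kappa_F}$. Taking $\delta=1/\log\kappa_F$ gives matching bounds.

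**Corollary 3.4.** If $\kappa_F\ge C$, $\kappa_f\ge C\log^5\kappa_F$, $\beta\le\sqrt{\kappa_F}$ and $0<\varepsilon\le\frac1{100}$, then
$$\frac{c}{\log^5\kappa_F}\le\frac{\mathcal T(\varepsilon)}{\kappa_f\,\kappa_F^{3/4}\log(1/\varepsilon)}\le C\log(\kappa_f\kappa_F).$$

The lower bound covers full batch momentum, Adam, nonlinear conjugate gradients and quasi-Newton methods. Methods of Gauss-Newton type use more information, and the next result shows that this gains a factor of about $\kappa_F^{1/4}$.

**Proposition 3.5.** Suppose that $F$ is linear and that one may evaluate $\nabla f$ and apply $F$ and $F^*$ separately. Then $C\kappa_f\sqrt{\kappa_F}\log(1/\varepsilon)$ such operations suffice for $0<\varepsilon\le\frac12$.

Theorem 3.3 and Proposition 3.5 are proved in Appendix A.

## 4 The Hard Instance

The construction starts from the expression
$$(1-\alpha)\,h(x-y)-h\big(x-(1-\alpha)y\big).$$
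On the subspace $y=0$ it equals $-\alpha h(x)$ and its gradient in $y$ vanishes. A deterministic method can be confined to that subspace, where it sees gradients of size $\alpha$. Yet the gradient with respect to the two arguments of $h$ has size $1$, and the linear map producing these arguments has $\kappa_F\approx\alpha^{-2}$.

We let $h$ reveal about $1/\alpha$ coordinates one at a time, and pass each through a quadratic path of length $\alpha^{-1/2}$. This gives $\alpha^{-3/2}\approx\kappa_F^{3/4}$ steps. The main difficulty is that LG and PL together fix the gradient norm on each level set up to a factor $\sqrt{\kappa_f}$. The gradient of $h$ must therefore have constant size, whereas in the usual chains of length $m$ its size ranges from $1$ to $\sqrt m$.

### 4.1 Chains

**Definition 4.1 (Chain).** A differentiable $g:\mathbb R^N\to\mathbb R$ is a $(T,v)$-*chain* if there are subspaces $\{0\}=V_0\subset\dots\subset V_T$ such that $\nabla g(V_t)\subset V_{t+1}$ for $t<T$ and $g\ge v$ on $V_T$.

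The first lemma is the classical resisting oracle. The second supplies the factors $\kappa_f$ and $\log(1/\varepsilon)$. Both are proved in Appendix B.

**Lemma 4.2.** Let $g$ be a $(T,v)$-chain on $\mathbb R^N$. For every method on $\mathbb R^{N+T+1}$ there is a linear isometry $U:\mathbb R^N\to\mathbb R^{N+T+1}$ such that the first $T+1$ queries to $g\circ U^*$ have value at least $v$.

**Lemma 4.3.** Let $\varphi$ be $L_0$-LG and $\lambda_0$-PL with $\varphi_*=0$ and $\varphi(0)\le\frac12$. Let $A$ be linear, and suppose that $\varphi\circ A$ is a $(T,\frac18)$-chain. For integers $q,s\ge1$, let $F$ be the direct sum of $2qs$ copies of $A$. Then there is a $CL_0$-LG and $\frac{\lambda_0}{33q}$-PL function $f$ with $f_*=0<f(0)$ such that $f\circ F$ is a $\big(qsT,\,4^{-s}f(0)/20\big)$-chain.

### 4.2 A Gradient of Constant Size

For the rest of this section, fix $0<\delta\le\frac14$ and an integer $k\ge0$, and put
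$$m=2^k,\qquad\Lambda=24(2+2\delta)^k.$$

**Lemma 4.4.** There is a function $P\ge0$ of a finite ordered list of real variables, consisting of *leaves* $u_1,\dots,u_m$ (in this order) interspersed with *switches* $z$, with the following properties.

- **(a)** $P$ is nondecreasing in each variable, $\|\nabla P\|\le C$, and $P$ is $C/\delta$-LG.
- **(b)** $\|\nabla P\|\ge\delta^{3/2}/40$ wherever all variables are at least $-3$.
- **(c)** Every point has a neighborhood on which $P$ depends on at most one leaf.
- **(d)** If $u_j\le1$ and all variables after $u_j$ vanish, then $P\le\Lambda$ and the partial derivatives in those later variables vanish.

The proof, in Appendix C, joins two copies of a chain by a switch that turns the first copy off before turning the second on. The squared gradient added by the switch is comparable to the squared gradient it removes, so the bounds survive the recursion.

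### 4.3 Entries and Exits

To insert the paths, we split each leaf $u_j$ into an entry $a_j$ and an exit $b_j$. The exit must remain hidden however large the entry becomes. For $p=(a,b,z)$ write $\hat p=(b,z)$, and define
$$\sigma(t)=\int_0^te^{-s^2}ds,\qquad E(p)=\sum_{j=1}^m\big(a_j-b_j-\sigma(a_j-b_j)\big),\qquad R(\hat p)=\Psi(\|\hat p_-\|).$$
Let $Y_j$ be the subspace on which $a_i=0$ for $i>j$, $b_i=0$ for $i\ge j$, and all switches after $u_j$ vanish.

**Lemma 4.5.** For some $\theta=c\delta^{3/2}\le\delta$ there is a function $h$ with the following properties.

- **(a)** $\|\nabla h\|\le C$, $h$ is $C/\theta$-LG, $h(0)\ge0$, and $|h(p)-P(\hat p)+R(\hat p)|\le C$.
- **(b)** For every $p$ there is a unit vector $(v,\zeta)$ with nonnegative entries such that $\langle\nabla h(p),(v,v,\zeta)\rangle\ge\theta$.
- **(c)** For every $j$, $\nabla(h+E)$ maps $Y_j$ into itself, and $h\le\Lambda+1$ on $Y_j$.

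### 4.4 The Model and the Loss

Put $n=\lfloor\sqrt\Lambda\rfloor$ and $\alpha=1/(8\Lambda)$. Let $x=(x_1,\dots,x_m,z)$ with blocks $x_j\in\mathbb R^{3n}$. Let $Dx$ list the differences of consecutive entries within each block, and let $\Pi x=(a,b,z)$, where
$$a_j=\frac1{\sqrt n}\sum_{i\le n}x_{j,i},\qquad b_j=\frac1{\sqrt n}\sum_{i>2n}x_{j,i}.$$
For a further variable $y$ of the same dimension as $\Pi x$, define
$$r(x,y)=1-\alpha E(\Pi x)+(1-\alpha)\,h(\Pi x-y)-h\big(\Pi x-(1-\alpha)y\big),$$
$$g_0(x,y)=\Psi(r(x,y))+\frac12\|Dx\|^2+\frac{\alpha^2}2\Big(\|(\widehat{\Pi x})_-\|^2+\|\hat y_-\|^2\Big).$$
The model is the symmetric positive definite matrix $A$ determined by
$$\|A(x,y)\|^2=\|Dx\|^2+\|\Pi x-y\|^2+\alpha^2\|x\|^2+\alpha^2\|y\|^2,$$
and the loss is $\varphi=g_0\circ A^{-1}$.

**Proposition 4.6.** The condition number of $A^2$ is at most $448\Lambda^2$. The loss $\varphi$ is $C/\theta$-LG and $c\theta^2$-PL, with $\varphi_*=0$ and $\varphi(0)\le\frac12$. The function $\varphi\circ A$ is an $\big(m(n+1),\frac18\big)$-chain.

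Lemma 4.5 and Proposition 4.6 are proved in Appendix D.

*Proof of Theorem 3.2.* Take the largest $k$ with $448\Lambda^2\le\kappa_F$, so that $\Lambda\ge c\sqrt{\kappa_F}$. Since $\Lambda\le24m^{1+2\delta}$, the chain in Proposition 4.6 has length
$$T\ge m\sqrt\Lambda\ge c\Lambda^{3/2-2\delta}\ge c\kappa_F^{3/4-\delta}.$$

Apply Lemma 4.3. The resulting loss has condition number at most $Cq\theta^{-3}\le Cq\delta^{-5}$, which is at most $\kappa_f$ for some positive integer $q\ge c\delta^5\kappa_f$. Take the largest $s$ with $4^{-s}/20>\varepsilon$. Then $s\ge1$ and $s\ge c\log(1/\varepsilon)$.

Replace $f$ by $c_1f(c_2\,\cdot)$ and $F$ by $c_3F$, with the three scalars chosen to match $\Delta=f(0)$, $L_f$ and $K_F$. This preserves the condition numbers and the chain structure. By Lemma 4.2, every method fails for $qsT$ queries on some model $FU^*$. All these models have the same NTK $FF^*$. ∎

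## 5 Related Work

The problem class and the bound $O(\kappa_f\kappa_F\log(1/\varepsilon))$ come from Terjék & González-Sánchez (2022). For linear models, the best earlier lower bounds that we know are $\Omega(\sqrt{\kappa_f\kappa_F}\log(1/\varepsilon))$, from quadratics (Nemirovski & Yudin, 1983), and $\Omega(\kappa_f\log(1/\varepsilon))$, from Yue et al. (2023). Neither has an exponent above $1/2$ in $\kappa_F$.

Acceleration is known for wide networks with the squared loss (Wang et al., 2021), and for PL functions under an additional aiming condition (Hermant, 2026). With separate access to the Jacobian, Marumo et al. (2022) accelerate Levenberg-Marquardt methods for convex losses, and the terms involving $\beta$ in Theorem 3.3 parallel their bound. Yudin & Gasnikov (2026) prove lower bounds for Gauss-Newton methods on nonlinear systems. In our instance the model is linear, and all nonconvexity is in the loss.

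We borrow several tools. Zero-chains and Lemma 4.2 follow Nemirovski & Yudin (1983) and Carmon et al. (2020), and the geometric weights in Lemma 4.3 follow Yue et al. (2023). Slowing a chain by paths is familiar from decentralized optimization (Scaman et al., 2017) and underlies the block chains of Zhou (2026). The weights in Lemma 4.5 resemble the smoothed progress indicators of Arjevani et al. (2023). To our knowledge, Lemma 4.4 and the cancellation that makes the model linear are new.

The method in Theorem 3.3 combines gradient steps with the conjugate subgradient update of Wolfe (1975). Its analysis uses convex hulls of nearby gradients, as in Goldstein (1977). Cutkosky et al. (2023) showed that smoothness speeds up the search for stationary points in Goldstein's sense.

## 6 Limitations and Future Directions

Theorem 3.2 concerns deterministic methods in high dimension. Random perturbations can expose the variable $y$, and we do not know the randomized complexity. For a fixed $\kappa_f$, the exact exponent of $\kappa_F$ also remains open: our results show that it is at most $3/4$ and tends to $3/4$ as $\kappa_f$ grows.

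The hard instance is a case of the prototype problem of Terjék & González-Sánchez (2022) with one data point and many outputs. Whether the same bound holds with many data points and a fixed number of outputs is a natural next question.

## A Upper Bounds

*Proof of Theorem 3.3.* We describe a *stage*, which starts with $g-f_*\le\Delta'$ and reaches $g-f_*\le\Delta'/2$. With the convention $1/0=\infty$, put
$$\Gamma=\sqrt{\lambda_f\Delta'},\qquad\eta=\frac{\sqrt{\lambda_F}\,\Gamma}4,\qquad\rho=\frac18\min\left(\frac\Gamma{L_fK_F},\frac{\sqrt{\lambda_F}}{L_F}\right),\qquad L=K_F^2L_f+\Gamma L_F.$$

**Nearby gradients.** Suppose that $\Delta'/2<g(x)-f_*\le\Delta'$. Then $\|\nabla f(F(x))\|=\ell\Gamma$ for some $1\le\ell\le\sqrt{2\kappa_f}$. On the ball of radius $2\rho$ around $x$,
$$\|\nabla f(F(y))-\nabla f(F(x))\|\le\Gamma/4,\qquad\|\partial F(y)-\partial F(x)\|\le\sqrt{\lambda_F}/4.$$
Hence $\nabla g$ is $2\ell L$-Lipschitz on this ball. Comparing $\nabla g(y)$ with $\partial F(x)^*\nabla f(F(y))$ and using UC, every convex combination of gradients of $g$ on the ball has norm at least
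$$\left(\tfrac34-\tfrac5{16}\right)\sqrt{\lambda_F}\,\ell\Gamma\ge\ell\eta.\tag{1}$$

**Line search.** Let $\|y-x\|\le\rho$, let $e$ be a unit vector and let $\gamma\ge\eta$. A *search from $y$ along $e$ with slope $\gamma$* returns $y'=y-te$, with $0\le t\le\rho$, such that $g(y')\le g(y)-\gamma t/4$ and either $t=\rho$ or $\langle\nabla g(y'),e\rangle\le\gamma/2$.

To implement it, let $\psi(t)=g(y-te)-g(y)+\gamma t/4$. If $\psi(\rho)\le0$, take $t=\rho$. Otherwise bisect $[0,\rho]$, keeping an interval $[t_0,t_1]$ with $\psi(t_0)\le0<\psi(t_1)$, and take $t=t_0$ once $\psi'(t_0)\ge-\gamma/4$. Since $\psi'$ is positive somewhere in the interval, this happens by the time its length is at most $\gamma/(8\ell L)$. As $\frac12\le L\rho/\eta\le\sqrt{\kappa_F}$, a search costs at most $C\log(2\kappa_f\kappa_F)$ queries.

**One round.** Let $y_1=x$ and $n=\lceil4\sqrt{L\rho/\eta}\rceil$. For $i=1,\dots,n$, put
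$$w_i=\nabla g(y_i),\qquad v_i=\sum_{j\le i}\frac{w_j}{\|w_j\|^2},\qquad s_i=\sum_{j\le i}\frac1{\|w_j\|^2}.$$
Search from $y_i$ along $w_i/\|w_i\|$ with slope $\|w_i\|$. From the resulting point, search along $v_i/\|v_i\|$ with slope $\eta$, and call the result $y_{i+1}$. End the round early as soon as the total length of its moves reaches $\rho$. By (1), these directions are defined and the slopes are at least $\eta$.

We claim that the round decreases $g$ by at least $\eta\rho/4$. Each move decreases $g$ by at least $\eta/4$ times its length, which settles the case of an early end.

Otherwise, every search has $t<\rho$. Thus $\langle w_{i+1},v_i\rangle\le\eta\|v_i\|/2$, and with $a=s_{i+1}-s_i$,
$$\|v_{i+1}\|^2\le(\|v_i\|+\eta a/2)^2+a.$$
Induction gives $\|v_i\|\le\eta s_i/2+\sqrt{s_i}$. By (1), $\|v_n\|\ge\ell\eta s_n$, so $s_n\le4/(\ell\eta)^2$. The search along $w_i$ lowers the directional derivative by at least $\|w_i\|/2$, so its length is at least $\|w_i\|/(4\ell L)$. By Cauchy-Schwarz, the total decrease is at least
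$$\sum_{i=1}^n\frac{\|w_i\|^2}{16\ell L}\ge\frac{n^2}{16\ell Ls_n}\ge\frac{n^2\eta^2}{64L}\ge\frac{\eta\rho}4.$$

**Counting.** A stage repeats rounds, and reaches its target within $\lceil2\Delta'/(\eta\rho)\rceil$ of them. With $\beta'=\beta\sqrt{\Delta'/\Delta}$ and $M=\max(\sqrt{\kappa_F},\beta')$, we have
$$\frac{\Delta'}{\eta\rho}=32\kappa_fM,\qquad\frac{L\rho}\eta=\frac{\kappa_F+\beta'}{2M}.$$
The target is therefore reached within
$$C\kappa_f\log(2\kappa_f\kappa_F)\big(\kappa_F^{3/4}+\sqrt{\kappa_F\beta'}+\beta'\big)$$
queries. Run the stage for this budget, stopping if a direction is undefined, and keep the best point seen. This requires no knowledge of $f_*$. Summing over $\Delta'=2^{-i}\Delta$ for $0\le i<\lceil\log_2(1/\varepsilon)\rceil$ proves the theorem. ∎

*Proof of Proposition 3.5.* A rescaled Chebyshev polynomial $Q$ of degree at most $C\sqrt{\kappa_F}$ satisfies $Q(0)=1$ and $|Q|\le\frac13$ on $[\lambda_F,K_F^2]$. Define a polynomial $p$ by $tp(t)=\frac34(1-Q(t))$, and iterate
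$$x\leftarrow x-L_f^{-1}F^*p(FF^*)\nabla f(Fx).$$
The output moves by $-L_f^{-1}M\nabla f$, where $\frac12I\preceq M\preceq I$. By the descent lemma, $f$ decreases by at least $\|\nabla f\|^2/(4L_f)\ge(f-f_*)/(2\kappa_f)$. ∎

## B Chains

*Proof of Lemma 4.2.* Set $V_{T+1}=\mathbb R^N$. When the query $x_t$ arrives, for $0\le t\le T$, the isometry $U$ is already defined on $V_t$. Extend it to $V_{t+1}$ so that the new directions are orthogonal to $x_0,\dots,x_t$, which the dimension permits. All later extensions are also orthogonal to $x_t$, so $U^*x_t\in V_t$. The answers $g(U^*x_t)$ and $U\nabla g(U^*x_t)$ thus depend only on the part of $U$ already defined, and the value is at least $v$. ∎

*Proof of Lemma 4.3.* Let $M=qs$, $w_j=2^{-j/q}$, $\psi(t)=S(16t-1)$ and $\omega(t)=\frac12\Psi(2-2t)$. Then $\psi=0$ on $[0,\frac1{16}]$ and $\psi=1$ on $[\frac18,\infty)$, while $\omega'=-1$ on $[0,\frac12]$ and $\omega=0$ on $[1,\infty)$. Writing $\varphi_j=\varphi(y_j/w_j)$ and $\varphi_0=0$, define
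$$f(y_1,\dots,y_{2M})=\sum_{j=1}^{2M}w_j^2\big(\varphi_j+\psi(\varphi_{j-1})\,\omega(\varphi_j)\big).$$
Its gradient in $y_j$ is $\nabla_jf=w_j\mu_j\nabla\varphi(y_j/w_j)$, where
$$\mu_j=1+\psi(\varphi_{j-1})\,\omega'(\varphi_j)+4^{-1/q}\psi'(\varphi_j)\,\omega(\varphi_{j+1}),$$
and the last term is absent for $j=2M$.

**LG.** The functions $\psi\circ\varphi$ and $\omega\circ\varphi$ take values in $[0,1]$ and are constant where $\varphi>1$. Elsewhere $\|\nabla\varphi\|^2\le2L_0$. They therefore have gradients of norm at most $C\sqrt{L_0}$ and are $CL_0$-LG. As $w_j\le w_{j-1}$, each summand of $f$ is $CL_0$-LG. Summands of equal parity involve disjoint variables, so $f$ is $CL_0$-LG.

**PL.** Call $j$ *good* if $\varphi_{j-1}\le\frac1{16}$ or $\varphi_j\ge1$. For good $j$, we have $\mu_j\ge1$, and the summand equals $w_j^2\varphi_j\le\|\nabla_jf\|^2/(2\lambda_0)$.

If some index is not good, let $i$ be the first index with $\varphi_i>\frac1{16}$. It is good and precedes all indices that are not. Their summands total at most
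$$2\sum_{j>i}w_j^2\le2qw_i^2\le32q\,w_i^2\varphi_i.$$
Hence $0\le f\le33q\|\nabla f\|^2/(2\lambda_0)$.

**Chain.** For $1\le j\le M$ and $0\le t\le T$, let $W_{j,t}$ consist of the inputs of $F$ whose $j$th block lies in $V_t$ and whose later blocks vanish. On this subspace, $\varphi_i\ge\frac18$ for $i\ge j$ and $\varphi_i\le\frac12$ for $i>j$. Thus $\mu_i=0$ for $i>j$, and $\nabla(f\circ F)$ maps each $W_{j,t}$ into its lexicographic successor. On $W_{M,T}$,
$$f\circ F\ge\frac18\sum_{j>M}w_j^2=\frac{4^{-s}}8\sum_{j\le M}w_j^2,$$
while $0<f(0)\le\frac52\sum_{j\le M}w_j^2$. The number of steps is $M(T+1)-1\ge qsT$. ∎

## C A Gradient of Constant Size

*Proof of Lemma 4.4.* Put $\Lambda_k=24(2+2\delta)^k$, $w_k=\delta\Lambda_k/20$ and $\gamma=\delta^{3/2}/40$. Call a point *blocked at $u_j$* if $u_j\le1$ and all later variables vanish.

We construct functions $d_k$ with $2^k$ leaves and values in $[0,\Lambda_k]$, which measure the height still to be gained. They are nonincreasing in each variable, satisfy (c), and have the following properties for absolute constants $C_1,C_2$.

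- **(I1)** $\|\nabla d_k\|\le C_1$ and $\|\nabla^2d_k\|\le C_2\delta^{-1}\sum_{i\le k}\Lambda_i^{-1}$.
- **(I2)** $\|\nabla d_k\|\ge\gamma$ wherever $d_k\ge w_k$ and all variables are at least $-3$.
- **(I3)** Wherever $d_k<4w_k$, we have $\|\nabla d_k\|\le2$ and $\|\nabla^2d_k\|\le6/\Lambda_k$.
- **(I4)** At a point blocked at a leaf, $d_k\ge4w_k$ and the derivatives in all later variables vanish.

Start with $d_0(u)=24\bar S(s)$, where $s=\frac12+\frac u{24}$. For (I2), the hypotheses give $\frac38\le s<1$ and $3(1-s)^2\ge\delta/20$, so $|d_0'|=6s(1-s)\ge\gamma$. The other properties are immediate.

**The join.** Given $d_k$, abbreviate $\Lambda=\Lambda_k$ and $w=w_k$. For $0\le d\le3\Lambda$ and $0\le d'\le\Lambda'\le\Lambda$, define
$$J^{\Lambda'}(d,z,d')=\bar S(t)\,d+\bar S(t-2)\,\Lambda'+S(t-2)\,d'+\delta\Lambda\,\bar S(t/3),$$
$$t=\frac z\Lambda+\frac14\,S\!\left(3-\frac dw\right)\bar S\!\left(\frac z\Lambda\right).$$
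Let $d_k'$ be a copy of $d_k$ in fresh variables and let $z,z'$ be new switches. Set
$$e=J^{\Lambda}(d_k,z,d_k'),\qquad d_{k+1}=J^{0}(e,z',0),$$
with the variables ordered as they appear. Then $0\le e\le(2+\delta)\Lambda$ and $0\le d_{k+1}\le\Lambda_{k+1}$.

We have $\Lambda\,\partial_zt\in[\frac58,1]$, and $t=z/\Lambda$ for $z\ge\Lambda$. In particular, $t>1$ exactly when $z>\Lambda$. So $J$ is independent of $d$ where $t>1$, and of $d'$ where $t<2$. This preserves (c).

Put $\tau=\max(0,\min(t,1,3-t))$ and
$$\mu=S'(t)\frac d\Lambda+S'(t-2)\frac{\Lambda'-d'}\Lambda+\frac\delta3S'(t/3).$$
The formula $S'(t)=6t(1-t)$ on $[0,1]$ gives $\frac49\delta\tau\le\mu\le19\tau$. The partial derivatives of $J$ are
$$J_z=-\mu\Lambda\,\partial_zt,\qquad J_d=\bar S(t)+\mu\Lambda|\partial_dt|,\qquad J_{d'}=S(t-2).$$
Their signs show that monotonicity is preserved.

The derivative $\partial_dt$ vanishes outside the *gate region* $\{2w\le d\le3w,\ z\le\Lambda\}$. In that region $t\le1$ and $\mu\le\delta$, so $J_d\le9$ and $J_{d'}=0$. There, the first two derivatives of $J$ in $t$ are $O(\delta\Lambda)$, and the $i$th derivatives of $t$ are $O((\delta\Lambda)^{-i})$ for $i=1,2$. Outside it, the corresponding bounds are $O(\Lambda)$ and $O(\Lambda^{-i})$. Hence the second derivatives of $J$ in $(d,z,d')$ are everywhere at most $C/(\delta\Lambda)$.

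Now regard either join as a function of all its underlying variables. Let $d^\circ=d$ if $t\le2$, and $d^\circ=d'$ otherwise. Then
$$\|\nabla J\|^2\ge J_z^2+\bar S(\tau)^2\|\nabla d^\circ\|^2,\tag{2}$$
with equality outside the gate region. Moreover,
$$\frac{\delta\tau}4\le|J_z|\le19\tau,\qquad1-6\tau^2\le\bar S(\tau)^2\le1-\tau^2.\tag{3}$$

**Property (I3).** If $t\le1$ in the second join, then $d_{k+1}\ge\delta\Lambda\bar S(\frac13)>4w_{k+1}$. So wherever $d_{k+1}<4w_{k+1}$, we have $d_{k+1}=\delta\Lambda\bar S(z'/(3\Lambda))$, which gives (I3).

Similarly, $e<4w$ forces $t>2$ in the first join and $d_k'\le e<4w$. By (I3) for $d_k'$,
$$\|\nabla e\|\le C\quad\text{and}\quad\|\nabla^2e\|\le C/\Lambda\qquad\text{wherever }e<4w.\tag{4}$$
Here $C$ does not depend on $C_1$ or $C_2$.

**Property (I1).** Outside the gate region, (2) and (3) give $\|\nabla J\|^2\le19^2\tau^2+(1-\tau^2)C_1^2\le C_1^2$, provided that $C_1\ge19$. Inside it, $\|\nabla J\|\le1+9\|\nabla d\|\le C$ by (I3) or (4). This fixes $C_1$.

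The chain rule gives
$$\|\nabla^2J\|\le\frac{CC_1^2}{\delta\Lambda}+J_d\|\nabla^2d\|+J_{d'}\|\nabla^2d'\|.$$
Outside the gate region, $J_d+J_{d'}\le1$. Inside it, the last two terms total at most $C/\Lambda$, again by (I3) or (4). Each join therefore increases the bound by at most $CC_1^2/(\delta\Lambda)$, which fixes $C_2$.

**Property (I2).** We show that each join has gradient norm at least $\gamma$ wherever its value is at least $2w$ and all variables are at least $-3$. This suffices because $w_{k+1}\ge2w$. There are three cases.

1. Suppose that $t\le2$ and $d\ge2w$, or that $t>2$ and $d'\ge w$. Then $\|\nabla d^\circ\|\ge\gamma$, by induction or by the claim for the first join. So (2) and (3) give $\|\nabla J\|^2\ge\delta^2\tau^2/16+(1-6\tau^2)\gamma^2\ge\gamma^2$.
2. Suppose that $t\le2$ and $d<2w$. Since $z/\Lambda\ge-\frac18$, we get $t\ge\frac18$. So $\tau\ge\frac18$ and $|J_z|\ge\gamma$.
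3. Suppose that $t>2$ and $d'<w$. Then $2w\le J\le w+4\tau^2\Lambda$. So $\tau^2\ge\delta/80$ and $|J_z|\ge\gamma$.

**Property (I4).** At a point blocked at a leaf of $d_k$, the first join has $t=0$. Thus $J_z=J_{d'}=0$ and $e\ge\Lambda$. At a point blocked at a leaf of $d_k'$, we have $e\ge d_k'\ge4w$. In both cases, the derivatives of $e$ in later variables vanish by induction. The second join then has $t=0$, so its derivative in $z'$ vanishes and $d_{k+1}\ge\delta\Lambda\ge4w_{k+1}$.

This completes the induction. Append a last switch $z_*$ and put
$$P=\Lambda_k-d_k+\delta\Lambda_k\,\Psi\!\left(\frac{z_*}{\Lambda_k}+2S\!\left(3-\frac{d_k}{w_k}\right)\right).$$
As a function of $(d_k,z_*)$, this has first derivatives $O(1)$ and second derivatives $O(1/\delta)$, and its derivative in $d_k$ is at most $-1$. This gives (a) and (c). Property (b) follows from (I2) if $d_k\ge w_k$, and from $\partial_{z_*}P=\delta$ otherwise. At a blocked point the argument of $\Psi$ is zero, so (d) follows from (I4). ∎

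## D The Model and the Loss

*Proof of Lemma 4.5.* Let $0<\theta\le\delta$, to be chosen below. Put $\sigma_\theta(t)=\theta\sigma(t/\theta)$ and
$$\tau_j=\exp\Big(-\sum_{i>j}a_i^2\Big),\qquad\pi_j=\tau_j-\tau_{j-1}=\tau_j(1-e^{-a_j^2}).$$
Note that $|\sigma|<1$ and $\sum_j\pi_j\le1$. Define
$$u_j=b_j+\sigma(a_j)-\tau_j\sigma_\theta(b_j),\qquad h=P(u,z)+\sum_{j=1}^m\pi_j\sigma_\theta(b_j)-R(b,z).$$

**(a)** First consider $Q=\sum_jc_j\pi_j$ with constants $|c_j|\le1$. Put $Q_i=c_i\tau_{i-1}-\sum_{j<i}c_j\pi_j$, so that $|Q_i|\le2\tau_{i-1}$. Differentiating in $a$ gives
$$\partial_iQ=2a_iQ_i,\qquad\partial_l\partial_iQ=(2\cdot\mathbf 1_{l=i}-4a_ia_l)\,Q_i\quad(l\ge i).$$
We have $\sum_ia_i^2\tau_{i-1}\le\sum_i\pi_i\le1$ and $\tau_{i-1}\sum_{l\ge i}a_l^2\le1$. Hence $\|\nabla Q\|\le4$, and $\nabla^2Q$ is a bounded diagonal matrix plus a matrix of bounded Frobenius norm.

Now consider $\sum_j\pi_j\sigma_\theta(b_j)$. Taking $c_j=\sigma_\theta(b_j)/\theta$ bounds its gradient and Hessian in $a$ by $C\theta$. Taking $c_j=\sigma_\theta'(b_j)v_j$ for a unit vector $v$ bounds its mixed Hessian by $4$. Its gradient and Hessian in $b$ are bounded by $1$ and $1/\theta$.

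Each $u_j$ satisfies $\|\nabla u_j\|\le C$ and $\|\nabla^2u_j\|\le C/\theta$. By Lemma 4.4(a) and (c), so does $P(u,z)$. The function $R$ is convex, with $1$-Lipschitz gradient $-\hat p_-/\max(1,\|\hat p_-\|)$. This proves the derivative bounds on $h$.

Since $|u_j-b_j|\le2$ and at most one leaf derivative of $P$ is nonzero at each point, $|P(u,z)-P(b,z)|\le C$. Finally, $h(0)=P(0)\ge0$.

**(b)** Let $s_j=\sigma_\theta'(b_j)\in[0,1]$. Then
$$(\partial_{a_j}+\partial_{b_j})h=(1+e^{-a_j^2}-\tau_js_j)\,\partial_{u_j}P+\tau_j(1-e^{-a_j^2})s_j-\partial_{b_j}R+e_j.$$
The vector $e$ collects the derivatives of the weights $\tau_i$ and $\pi_i$, and has norm at most $C\theta$.

The numbers $1+e^{-a_j^2}-\tau_js_j$ and $\tau_j(1-e^{-a_j^2})s_j$ are nonnegative and sum to at least $1$. As $0\le\partial_{u_j}P\le C$, the first two terms total at least $c\,\partial_{u_j}P$. For a switch, $\partial_zh=\partial_zP-\partial_zR$. Therefore
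$$(\nabla_ah+\nabla_bh,\nabla_zh)=M+(e,0),\qquad M\ge c\nabla P(u,z)-\nabla R\ge0$$
entrywise, where both $\nabla P$ and $-\nabla R$ have nonnegative entries.

If some entry of $(b,z)$ is below $-1$, then $\|\nabla R\|=1$. Otherwise all entries of $(u,z)$ are at least $-3$, and Lemma 4.4(b) applies. In both cases $\|M\|\ge c\delta^{3/2}$. Choose $\theta$ to be a sufficiently small absolute multiple of $\delta^{3/2}$, and take $(v,\zeta)=M/\|M\|$.

**(c)** On $Y_j$ we have $u_j=\sigma(a_j)<1$, and all later variables of $P$ vanish. By Lemma 4.4(d), $h\le\Lambda+1$ and the derivatives of $P$ in these later variables vanish.

For $i>j$, we have $\pi_i=0$, and every weight has zero derivative in $a_i$ because $a_i=0$. The derivatives of $E$ and $R$ in $a_i$, $b_i$ and the later switches also vanish. It remains to check $b_j$. Since $\tau_j=s_j=1$,
$$\partial_{b_j}(h+E)=0\cdot\partial_{u_j}P+(1-e^{-a_j^2})-(1-e^{-a_j^2})=0.\qquad∎$$

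*Proof of Proposition 4.6.* Since $\|D\|\le2$ and $\|\Pi\|\le1$, the spectrum of $A^2$ lies in $[\alpha^2,7]$, which gives the first claim.

Let $\bar x$ be obtained from $x$ by replacing each entry of each block by the mean of that block, keeping $z$. Telescoping and Cauchy-Schwarz give
$$\|x-\bar x\|\le3n\|Dx\|,\qquad\|a-b\|\le2n\|Dx\|.$$
The first two derivatives of $t-\sigma(t)$ are bounded by $1$, and $m,n^2\le\Lambda$. It follows that for all $x$ and $\xi$,
$$\alpha|\langle\nabla E(\Pi x),\Pi\xi\rangle|\le\tfrac14\|D\xi\|,\qquad\alpha|\langle\Pi\xi,\nabla^2E(\Pi x)\Pi\xi\rangle|\le\tfrac12\|D\xi\|^2.\tag{5}$$
In particular, $\alpha|E(\Pi x)|\le\frac14\|Dx\|$. Write $p=\Pi x-y$ and
$$p'=\Pi x-(1-\alpha)y=p+\alpha y=(1-\alpha)p+\alpha\Pi x.$$

**LG.** Each of $p$, $p'$, $Dx$, $\alpha\Pi x$ and $\alpha y$ is a linear function of $A(x,y)$ of norm at most $2$. By (5) and Lemma 4.5(a), the function $r\circ A^{-1}$ has gradient norm at most $C$ and is $C/\theta$-LG. Since $\Psi'$ is bounded and Lipschitz, $\varphi$ is $C/\theta$-LG.

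**PL.** Fix $(x,y)$, and put
$$\mathcal N=\|\nabla\varphi(A(x,y))\|,\qquad\chi=\Psi'(r),\qquad\nu=\alpha\big((\widehat{\Pi x})_-+\hat y_-\big).$$
We first bound the value. Since $P$ is nonnegative, monotone and Lipschitz, and $R$ is convex,
$$(1-\alpha)P(\hat p)-P(\hat p')\le C\alpha\|\hat y_-\|,\qquad R(\hat p')-(1-\alpha)R(\hat p)\le\alpha\|(\widehat{\Pi x})_-\|.$$
By Lemma 4.5(a) and (5), $r\le C(1+\|Dx\|+\|\nu\|)$. If $r\le1$, then $\Psi(r)=\chi^2/2$. Otherwise $\chi=1$ and $\Psi(r)\le r$. In both cases,
$$0\le g_0\le C\big(\chi^2+\|\nu\|^2+\|Dx\|^2\big).\tag{6}$$

We next bound the right side by the gradient. Moving in a direction $(\xi,\Pi\xi)$ keeps $p$ fixed, and the derivative of $g_0$ in that direction is
$$\langle Dx,D\xi\rangle-\alpha\chi\langle\nabla E(\Pi x)+\nabla h(p'),\Pi\xi\rangle-\alpha\langle\nu,\widehat{\Pi\xi}\rangle.$$
Its absolute value is at most $\mathcal N\|A(\xi,\Pi\xi)\|\le\mathcal N(\|D\xi\|+2\alpha\|\xi\|)$.

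For any $(v,\zeta)$ there is a $\xi$ that is constant on blocks, with $\Pi\xi=(v,v,\zeta)$ and $\|\xi\|\le2\|(v,\zeta)\|$. For such $\xi$, the terms involving $D$ and $E$ vanish. We test three directions.

1. Take $(v,\zeta)$ from Lemma 4.5(b) at $p'$. Since $\nu$ and $(v,\zeta)$ are nonnegative, $\theta\chi\le4\mathcal N$.
2. Take $(v,\zeta)=\nu$. This gives $\|\nu\|\le4\mathcal N+C\chi$.
3. Take $\xi=x-\bar x$, for which $D\xi=Dx$ and $\alpha\|\xi\|\le\|Dx\|$. With (5), this gives $\|Dx\|\le3\mathcal N+C\chi+\|\nu\|$.

Substituting into (6) yields $0\le\varphi\le C\theta^{-2}\|\nabla\varphi\|^2$. Hence $\varphi_*=0$ and $\varphi$ is $c\theta^2$-PL.

**Chain.** At $y=0$ we have $p=p'$, so $\nabla_yg_0=0$ and $r=1-\alpha(h+E)(\Pi x)$. Moreover,
$$\nabla_xg_0=D^*Dx-\alpha\chi\,\Pi^*\nabla(h+E)(\Pi x)-\alpha^2\,\Pi^*\big(0,(\widehat{\Pi x})_-\big).\tag{7}$$

For $1\le j\le m$ and $0\le i\le n$, let $V_{j,i}$ be the subspace on which $y=0$, the switches after $u_j$ vanish, the blocks after $x_j$ vanish, and $x_j$ is supported on its first $n+i$ entries. Order these $m(n+1)$ subspaces lexicographically, and place $\{0\}$ before them.

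On $V_{j,i}$ we have $\Pi x\in Y_j$. By Lemma 4.5(c), the last two terms of (7) lie in $V_{j,0}$. The first term extends the support of $x_j$ by at most one entry and vanishes at the origin. Thus $\nabla g_0$ maps each subspace into the next.

On the last subspace,
$$r\ge1-\alpha(\Lambda+1)-\tfrac14\|Dx\|\ge\tfrac34-\tfrac14\|Dx\|.$$
If $\|Dx\|\le1$, then $g_0\ge\Psi(\frac12)=\frac18$. Otherwise $g_0\ge\frac12\|Dx\|^2>\frac18$. Finally, $\varphi(0)=\Psi(1-\alpha h(0))\le\frac12$. ∎
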